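# The Muckenhoupt constant limits adaptive inference over weighted Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian white noise model with a known noise profile $v$, under $L^p$ loss. Chesneau showed that, under a Muckenhoupt condition, the estimation rate over weighted Besov balls does not depend on $v$. We prove that this stability does not extend to error bounds.

For every profile, and for Besov balls with integrability index $p$, we find the detection radius up to constants free of $v$. We also find the smallest expected radius, at smoothness $s$, of a confidence ball that is honest at smoothness $t\le s$. The upper bound on this radius requires $s>s_p$, where $s_p\le1/2$ vanishes for even $p$.

We then solve the worst case over weights with Muckenhoupt constant at most $Q$, and find that $Q$ enters the exponent of the rate. For $p=2$, adaptation from $t$ to $s$ is possible for all weights with $A_2$ constant at most $Q$ if and only if $s/t\le\min\{2,\sqrt{Q/(Q-1)}\}$, with strict inequality when $Q=4/3$. For larger integrability indices and $p\le2$, we determine the range of adaptation up to an endpoint.

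**Keywords:** confidence balls, adaptation, signal detection, Muckenhoupt weights, weighted Besov balls.

## 1 Introduction

Suppose that a bounded function $f$ is observed through
$$dY_x=\frac{f(x)}{v(x)}\,dx+\frac1{\sqrt n}\,dW_x,\qquad x\in[0,1],\tag{1}$$
where $W$ is a standard Brownian motion. The known function $v$ is a *profile*: it is measurable, $0<v<\infty$, and $\int_0^1v^{-2}=1$. Put
$$G(x)=\int_0^xv^{-2},\qquad w=v^2\circ G^{-1}.$$
Errors are measured in the Lebesgue $L^p$ norm, $1\le p<\infty$.

For constant $v$, it is well understood how far an adaptive estimator can be equipped with an error bound. An $L^2$ confidence ball that is honest at smoothness $t$ can have the minimax radius $n^{-s/(2s+1)}$ at smoothness $s$ exactly when $s\le2t$. See Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006) and, for densities, Bull and Nickl (2013). For $p\ge2$ and $t\ge1/2$, Carpentier (2013) obtained the range $s(1-1/p)\le t$. These limits come from the detection rates of Ingster (1993). The factor 2 also appears in the work of Aronow and Lopatto (2026) on binary regression without design smoothness.

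For inhomogeneous $v$, Chesneau (2007) showed that estimation over the usual Besov balls can be slower. He then turned to the weighted balls $B^G_{s,\pi,r}(L)$ of Kerkyacharian and Picard (2004). For $\pi\ge p>1$, $w\in A_p$ and $s$ large enough, his Theorem 4.1 restores the rate $n^{-s/(2s+1)}$. His Theorem 5.1 attains it up to a logarithm by hard thresholding, without knowledge of $s$. In both results the weight affects only constants. We ask whether they can be strengthened by a data-driven error bound of the same order. The answer has two parts.

First, for $\pi=p$ and an arbitrary profile, we determine the optimal radius of an honest confidence ball. It is governed by one sequence, which measures how much $w$ concentrates on dyadic intervals. The lower bound holds for all $0<t\le s$. The matching upper bound needs $s>s_p$, where $s_p\le1/2$ and $s_p=0$ for even $p$.

Second, we find the worst case among weights with a given Muckenhoupt constant. For $p=\pi=2$, adaptation is possible for all weights with $A_2$ constant at most $Q$ if and only if
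$$\frac st\le\min\Big\{2,\sqrt{\frac Q{Q-1}}\Big\},\tag{2}$$
with strict inequality at $Q=4/3$. Thus every Muckenhoupt weight allows some adaptation, but no ratio $s/t>1$ works for all of them. The extremal profiles are the powers in Chesneau's Example 4.1.

Several ingredients are borrowed. At one resolution level, our detection problem is close to the heteroscedastic sequence problems of Laurent, Loubes and Marteau (2012) and Chhor, Mukherjee and Sen (2022). The one-level rates and the form of our priors correspond to the non-sparse case of the latter paper. Corrected power statistics, used level by level, follow Lepski, Nemirovski and Spokoiny (1999) and Carpentier (2013). The sharp self-improvement of Muckenhoupt weights is due to Korenovskii (1992) and Vasyunin (2003), and in weak type to Reznikov (2013). To our knowledge, the radius for an arbitrary profile and the dependence of the adaptation range on $Q$ are new. The proofs use no wavelet characterization of the balls, which is why they apply to every profile.

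Section 2 collects the tools. Section 3 treats an arbitrary profile, Section 4 the Muckenhoupt classes, and Section 5 the case $\pi>p$. Two technical lemmas are proved in Section 6.

## 2 Muckenhoupt weights, warping and function spaces

A weight is a nonnegative integrable function on $[0,1]$ with positive integral. We write $w(E)=\int_Ew$ and $\|g\|_{p,w}^p=\int|g|^pw$. The constants $c,C$, and those implicit in $\asymp$, may depend on $p,\pi,r,N,t,s,L,\alpha,q,Q$. They never depend on $n$, on the resolution level, or otherwise on the weight.

### 2.1 Muckenhoupt weights

**Definition 2.1.** For $q>1$, the $A_q$ constant of $w$ is
$$[w]_q=\sup_I\Big(\frac1{|I|}\int_Iw\Big)\Big(\frac1{|I|}\int_Iw^{-1/(q-1)}\Big)^{q-1},$$
where $I$ runs over the subintervals of $[0,1]$.

Chesneau's hypothesis is $[w]_p<\infty$. For $Q>1$, let $\delta=\delta(q,Q)\in(0,1)$ solve
$$\delta\Big(\frac{q-\delta}{q-1}\Big)^{q-1}=\frac1Q.\tag{3}$$
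The left side increases from 0 to 1, so the solution is unique. For $q=2$ it is $\delta=1-\sqrt{1-1/Q}$.

The next lemma is a form of the known self-improvement result. A short proof is included in the Appendix.

**Lemma 2.1.** The weight $w_\delta(u)=\delta u^{\delta-1}$ satisfies $[w_\delta]_q=Q$. If $\int w=1$ and $[w]_q\le Q$, then $w(E)\le C|E|^\delta$ for every measurable $E$.

### 2.2 The warped model

Since $G'>0$ almost everywhere, $G^{-1}$ is absolutely continuous, with derivative $w$. In particular $\int w=1$. The map $h\mapsto(h\circ G)/v$ is an isometry of $L^2[0,1]$ onto itself. With $g=f\circ G^{-1}$, model (1) is therefore equivalent to
$$dX_u=g(u)\,du+n^{-1/2}\,dB_u,\tag{4}$$
where $B$ is a standard Brownian motion. Moreover $\|f\|_p=\|g\|_{p,w}$. We identify $f$ with $g$ throughout.

### 2.3 Function spaces

Fix an integer $N\ge1$. Put $\Delta_h^Ng(u)=\sum_{l=0}^N(-1)^l\binom Nlg(u+lh)$ when $u+Nh\in[0,1]$, and $\Delta_h^Ng(u)=0$ otherwise. Let
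$$\omega_\pi(g,y)=\sup_{|h|\le y}\|\Delta^N_hg\|_{\pi,w}.$$
For $0<s<N$ and $1\le\pi,r\le\infty$, the ball $B^G_{s,\pi,r}(L)$ consists of the bounded $f$ such that
$$\big\|y^{-s}\omega_\pi(g,y)\big\|_{L^r((0,1),\,dy/y)}\le L.$$
We abbreviate it to $B_s$. These balls decrease as $s$ increases.

We use the classical Steklov-type means. With $h_j=2^{-j-1}/N$ for $j\ge0$, set
$$K_jg(u)=\sum_{l=1}^N(-1)^{l+1}\binom Nl\frac1{h_j}\int_0^{h_j}g(u\pm lh)\,dh,$$
with the sign $+$ for $u<1/2$ and $-$ otherwise. Then $g(u)-K_jg(u)$ is the average of $\Delta^N_{\pm h}g(u)$ over $0<h<h_j$. Minkowski's inequality and the monotonicity of $\omega_\pi(g,\cdot)$ give, for every profile,
$$\|g-K_jg\|_{\pi,w}\le2\omega_\pi(g,h_j)\le C2^{-js},\qquad f\in B_s.\tag{5}$$

## 3 Minimax study for an arbitrary profile

Fix $0<\alpha<1/2$, $L>0$, $1\le r\le\infty$ and $0<t\le s<N$. A confidence ball with centre $\hat f$ and radius $\hat R$ is *honest* if
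$$\inf_{f\in B_t}\mathbb P_f(\|\hat f-f\|_p\le\hat R)\ge1-\alpha.$$
Define
$$\mathcal R_n(t,s;v)=\inf_{\text{honest }(\hat f,\hat R)}\ \sup_{f\in B_s}\mathbb E_f\hat R.$$
We say that $v$ *allows adaptation from $t$ to $s$* if $\mathcal R_n(t,s;v)=O(n^{-s/(2s+1)})$. The detection radius $\mathcal D_n(t;v)$ is the infimum of the $\rho$ for which some test of $f=0$ against $\{f\in B_t:\|f\|_p\ge\rho\}$ has both error probabilities at most $\alpha$.

We need the following exponents:

| | $b$ | $\vartheta_0$ | $\zeta$ |
|---|---|---|---|
| $1\le p\le2$ | $4/(4-p)$ | $1/2$ | $p/2$ |
| $p\ge2$ | $2$ | $1-1/p$ | $2\lfloor p/2\rfloor/p$ |

Note that $1-1/b=p(1-\vartheta_0)/2$. Put $s_p=(1-\zeta)/(2\zeta)$. Then $0\le s_p\le1/2$, and $s_p=0$ for even $p$.

With $I_{j,k}=[k2^{-j},(k+1)2^{-j})$, let
$$\kappa_j=\Big(\sum_{k=0}^{2^j-1}w(I_{j,k})^b\Big)^{1/b},\qquad\varepsilon_j=\sqrt{2^j/n},\qquad\tau_j=\varepsilon_j\kappa_j^{1/p},$$
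and
$$\rho_n=\rho_n(t;v)=\min_{j\ge0}\,(2^{-jt}+\tau_j).$$

**Theorem 3.1.** Let $\pi=p\in[1,\infty)$. For every profile $v$ and every $n\ge1$,
$$\mathcal D_n(t;v)\asymp\rho_n,\qquad\mathcal R_n(t,s;v)\ge c\big(n^{-s/(2s+1)}+\rho_n\big).$$
There is an honest ball, not depending on $s$, such that for every $s\in[t,N)$ with $s>s_p$,
$$\sup_{f\in B_s}\mathbb E_f\hat R\le C\big(n^{-s/(2s+1)}+\rho_n\big).$$

**Corollary 3.1.** Let $\pi=p$ and $s>s_p$. A profile allows adaptation from $t$ to $s$ if and only if
$$\sup_{j\ge0}\,2^{jp(1-t/s)/2}\,\kappa_j<\infty.\tag{6}$$

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

For any weight, $\kappa_{j+1}\le\kappa_j\le2^{1-1/b}\kappa_{j+1}$. Since $(1-1/b)/p\le1/4$,
$$2^{1/4}\le\tau_{j+1}/\tau_j\le2^{1/2}.\tag{7}$$
In particular $\rho_n\ge\min(2^{-jt},\tau_j)$ for every $j$. Let $J_n$ be the least $j\ge0$ with $\tau_j\ge2^{-jt}$. As $\tau_0=n^{-1/2}\le1$, (7) gives
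$$\rho_n\asymp2^{-J_nt}\asymp\tau_{J_n}.\tag{8}$$

#### 3.1.1 Upper bound

In this subsection $w$ may be any weight with $\int w\le1$, and $\|\cdot\|=\|\cdot\|_{p,w}$. This generality is needed in Section 5.

Call a measurable process $\xi$ a *standard field of level $j$* if every $\xi(u)$ is $\mathcal N(0,1)$ and its restrictions to $I_{j,k}$ and $I_{j,k'}$ are independent whenever $|k-k'|\ge2$. Let $\mu_p$ be the $L^p$ norm of a standard normal variable. The following lemma is proved in the Appendix.

**Lemma 3.1.** Let $\xi$ be a standard field of level $j$. Then $\mathbb E(\|\xi\|-\mu_p)_+\le C\kappa_j^{1/p}$. Moreover, there is a statistic $U\ge0$ of the observation $\theta+\xi$ such that, for every bounded function $\theta$,
$$\mathbb E(\|\theta\|-U)_+\le C\kappa_j^{1/p},\qquad\mathbb EU\le C\big(\kappa_j^{1/p}+\|\theta\|+\|\theta\|^\zeta\big).$$

**Proposition 3.1.** For each $J\ge0$ there are statistics $\hat g$ and $R\ge0$ in model (4) such that, for all bounded $g$,
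$$\mathbb E(\|\hat g-g\|-R)_+\le\|g-K_Jg\|+C\tau_J.\tag{9}$$
If $g=0$, then $\mathbb ER\le C(\tau_J+n^{-1/2})$. If $s>s_p$, $M\ge1$ and $\|g-K_jg\|\le M2^{-js}$ for all $j$, then
$$\mathbb ER\le C\big(\tau_J+M^{1/(2s+1)}n^{-s/(2s+1)}\big).\tag{10}$$

*Proof.* Write $K_jg(u)=\int K_j(u,y)g(y)\,dy$. The kernel $K_j(u,\cdot)$ is a step function supported within distance $2^{-j-1}$ of $u$. Put $\hat g_j(u)=\int K_j(u,y)\,dX_y$ and $d_j=K_{j+1}g-K_jg$. By scaling and reflection,
$$\hat g_j=K_jg+c_1\varepsilon_j\xi_j,\qquad\hat g_{j+1}-\hat g_j=d_j+c_2\varepsilon_j\xi_j',$$
where $c_1,c_2>0$ depend only on $N$, and $\xi_j,\xi'_j$ are standard fields of level $j$.

Apply Lemma 3.1 to $(\hat g_{j+1}-\hat g_j)/(c_2\varepsilon_j)$ and multiply the result by $c_2\varepsilon_j$. This yields statistics $U_j\ge0$ with
$$\mathbb E(\|d_j\|-U_j)_+\le C\tau_j,\qquad\mathbb EU_j\le C\big(\tau_j+\|d_j\|+\varepsilon_j^{1-\zeta}\|d_j\|^\zeta\big).\tag{11}$$
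For $0\le i\le J$, let
$$R_i=c_1\mu_p\varepsilon_i+\sum_{i\le j<J}U_j.$$
Let $\hat\imath$ be the first minimizer of $R_i$, and take $R=R_{\hat\imath}$ and $\hat g=\hat g_{\hat\imath}$.

For each $i$ we have $g-\hat g_i=(g-K_Jg)+\sum_{i\le j<J}d_j-c_1\varepsilon_i\xi_i$. Hence
$$\|\hat g-g\|-R\le\|g-K_Jg\|+\sum_{j<J}(\|d_j\|-U_j)_++c_1\sum_{i\le J}\varepsilon_i(\|\xi_i\|-\mu_p)_+.$$
By (7), $\sum_{j\le J}\tau_j\le C\tau_J$. Taking expectations gives (9).

For $g=0$, use $R\le R_0$ and (11). For (10), choose $i\ge0$ with $2^i\asymp(M^2n)^{1/(2s+1)}$, so that
$$\varepsilon_i\asymp M2^{-is}\asymp M^{1/(2s+1)}n^{-s/(2s+1)}.$$
If $i\ge J$, then $R\le R_J\le C\varepsilon_i$. Otherwise (11) and $\|d_j\|\le2M2^{-js}$ give
$$\mathbb ER_i\le C\tau_J+C\varepsilon_i\sum_{l\ge0}\big(2^{-ls}+2^{l((1-\zeta)/2-s\zeta)}\big).$$
The series converges because $s>s_p$. ∎

Now let $w$ come from a profile and take $J=J_n$. By (5), (8) and (9), $\mathbb E(\|\hat g-g\|-R)_+\le C_0\rho_n$ on $B_t$. Markov's inequality shows that
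$$\hat f=\hat g\circ G,\qquad\hat R=R+C_0\rho_n/\alpha$$
is honest. Its radius is bounded as claimed by (5) and (10).

For detection, build this ball with $\alpha/2$ in place of $\alpha$. Reject when $\|\hat f\|_p>\hat R$ or $\hat R>C_1\rho_n$. Since $\mathbb E_0\hat R\le C\rho_n$, the type I error is at most $\alpha$ for $C_1$ large. If $f\in B_t$ and $\|f\|_p>2C_1\rho_n$, acceptance forces $f$ to lie outside the ball. Hence $\mathcal D_n\le2C_1\rho_n$, for every $t\in(0,N)$.

#### 3.1.2 Lower bound

Fix $\phi\in C^\infty(\mathbb R)$ with $0\le\phi\le1$, equal to 1 on $[0,1]$ and to 0 outside $(-1/2,3/2)$.

**Proposition 3.2.** Let $\pi=p$ and $\epsilon>0$. There is $c_\epsilon>0$ such that, for every $v$ and $n$, some prior $\Pi$ on $\{f\in B_t:\|f\|_p\ge c_\epsilon\rho_n\}$ satisfies $\chi^2(\mathbb P_\Pi,\mathbb P_0)\le\epsilon$.

*Proof.* Write $J=J_n$, $\kappa=\kappa_J$ and $w_k=w(I_{J,k})$, with $w_k=0$ for $k$ out of range. Note that $w_k\le\kappa$. Let $\mathcal K$ be the set of even indices or the set of odd indices, chosen so that $\sum_{\mathcal K}w_k^b\ge\kappa^b/2$. For $k\in\mathcal K$, the functions $\phi_k(u)=\phi(2^Ju-k)$ vanish outside the disjoint intervals $S_k=2^{-J}(k-1/2,k+3/2)$.

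For a small $\lambda>0$, set
$$g=\lambda\varepsilon_J\sum_{k\in\mathcal K}\eta_ka_k\phi_k.$$
Here the $\eta_k$ are uniform signs, all variables are independent, and
$$a_k=(w_k/\kappa)^{1/(4-p)}\quad(p\le2),\qquad a_k\sim\mathrm{Bernoulli}(w_k/\kappa)\quad(p>2).$$
In both cases
$$0\le a_k\le1,\qquad\mathbb Ea_k^p=(w_k/\kappa)^{b-1},\qquad\sum_k(\mathbb Ea_k^2)^2\le1.\tag{12}$$

*Control of translates.* A translation may move a bump to a region of much larger weight. We therefore control all the sums
$$V_l=\sum_{k\in\mathcal K}a_k^pw_{k+l},\qquad l\in\mathbb Z.$$
By (12) and Hölder's inequality, $\mathbb EV_l\le\kappa$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{V_l/\kappa}\le e^2$. Thus
$$\mathbb P\big(\exists l:\ V_l>\kappa(7+2\log(1+|l|))\big)\le e^{-5}\sum_{l\in\mathbb Z}(1+|l|)^{-2}<\tfrac1{24}.$$
Also $\mathbb EV_0\ge\kappa/2$ and $\operatorname{Var}V_0\le\kappa\,\mathbb EV_0\le2(\mathbb EV_0)^2$. The Paley–Zygmund inequality gives $\mathbb P(V_0\ge\kappa/4)\ge1/12$. So the event
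$$\Omega=\big\{V_0\ge\kappa/4,\ \ V_l\le\kappa(7+2\log(1+|l|))\text{ for all }l\big\}$$
has probability at least $1/24$, and it does not involve the signs. Let $\Pi$ be the law of $g$ given $\Omega$.

*Support of the prior.* On $\Omega$, (8) gives $\|g\|_{p,w}\ge\lambda\varepsilon_JV_0^{1/p}\ge c\lambda\rho_n$.

Put $H=\sum_ka_k\mathbf 1_{S_k}$. For $z\in\mathbb R$, the interval $S_k-z$ meets at most three cells $I_{J,k+l}$. The corresponding values of $l$ do not depend on $k$ and satisfy $|l|\le2^J|z|+2$. Therefore, on $\Omega$,
$$\|H(\cdot+z)\|_{p,w}\le C\kappa^{1/p}\log(2+2^J|z|).\tag{13}$$
We have $|g|\le\lambda\varepsilon_JH$ and $|g^{(N)}|\le C\lambda\varepsilon_J2^{JN}H$. For $|h|>2^{-J}$, apply (13) to each term of $\Delta^N_hg$. For $|h|\le2^{-J}$, apply it inside the formula
$$\Delta^N_hg(u)=(-h)^N\int_{[0,1]^N}g^{(N)}\big(u+h(z_1+\dots+z_N)\big)\,dz,$$
valid when $u+Nh\in[0,1]$. We obtain
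$$\omega_p(g,y)\le C\lambda\tau_J\min\{(2^Jy)^N,\ \log(2+2^Jy)\}.$$
Since $0<t<N$, the $L^r(dy/y)$ norm of $y^{-t}\omega_p(g,y)$ is at most $C\lambda\tau_J2^{Jt}\le C\lambda$. Hence $f\in B_t$ for small $\lambda$.

*Divergence.* For two independent draws $g,g'$ from $\Pi$, we have $\chi^2=\mathbb E\exp(n\int_0^1gg')-1$. Average over the signs and use $2^J\int\phi_k^2\le2$ to get
$$\chi^2\le\mathbb E\Big[\prod_k\cosh(2\lambda^2a_ka_k')-1\ \Big|\ \Omega\times\Omega\Big].$$
The integrand is nonnegative, so removing the conditioning costs a factor at most $24^2$. By (12) and $\cosh x\le1+x^2$ on $[0,1]$,
$$\chi^2\le24^2\big(e^{4\lambda^4}-1\big).$$
This is at most $\epsilon$ for small $\lambda$. ∎

Choose $\epsilon$ so that $\mathbb P_\Pi$ and $\mathbb P_0$ are within $1/2-\alpha$ in total variation. No test then has both errors at most $\alpha$, so $\mathcal D_n\ge c_\epsilon\rho_n$. For an honest ball,
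$$\mathbb P_0(\|\hat f\|_p\le\hat R)\ge1-\alpha,\qquad\mathbb P_\Pi(\|\hat f\|_p+\hat R\ge c_\epsilon\rho_n)\ge1-\alpha.$$
It follows that
$$\mathbb P_0(2\hat R\ge c_\epsilon\rho_n)\ge1/2-\alpha.\tag{14}$$
Since $0\in B_s$, this gives $\mathcal R_n\ge c\rho_n$.

The term $n^{-s/(2s+1)}$ comes from Assouad's argument. Take $2^j\asymp n^{1/(2s+1)}$, and a parity class $\mathcal K$ of level $j$ whose cells have total weight at least $1/2$. With the bumps of level $j$, let $g=\lambda\varepsilon_j\sum_{\mathcal K}\eta_k\phi_k$. Then $\omega_p(g,y)\le C\lambda\varepsilon_j\min\{1,(2^jy)^N\}$, so $f\in B_s\subset B_t$ for small $\lambda$.

Let $\hat\eta_k$ be the sign for which $\lambda\varepsilon_j\hat\eta_k$ is closest to $\hat g$ in $L^p(I_{j,k},w)$. Changing one sign moves $\sqrt n\,g$ by at most $2\sqrt2\lambda$ in $L^2$, so $\mathbb P(\hat\eta_k\ne\eta_k)\ge1/2-\lambda$. The weighted proportion $D\in[0,1]$ of wrong signs therefore satisfies $\mathbb P(D\ge\lambda)\ge1/2-2\lambda$.

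Since $\|\hat g-g\|_{p,w}\ge\lambda\varepsilon_j(D/2)^{1/p}$, honesty gives
$$\mathbb P\big(\hat R\ge\lambda\varepsilon_j(\lambda/2)^{1/p}\big)\ge1/2-2\lambda-\alpha.$$
The right side is positive for small $\lambda$, and $\varepsilon_j\asymp n^{-s/(2s+1)}$. Theorem 3.1 is proved. ∎

### 3.2 Proof of Corollary 3.1 and examples

If (6) holds, then $\tau_j=O(n^{-1/2}2^{jt/(2s)})$. Optimizing over $j$ gives $\rho_n=O(n^{-s/(2s+1)})$.

Conversely, suppose $\rho_n=O(n^{-s/(2s+1)})$. Given $j$, take $n=\lceil2^{j(2t+1)}\kappa_j^{2/p}\rceil$. The number inside the ceiling is at least 1 by (7), so $\tau_j\asymp2^{-jt}$ and $\rho_n\ge c2^{-jt}$. Hence $n=O(2^{j(2t+t/s)})$, which is (6). ∎

**Remark 3.1.** The quantity $2^{j(1-1/b)}\kappa_j$ is the $L^b$ norm of the dyadic average of $w$ at level $j$. It increases from 1 to $\|w\|_b$, and $\int w^b=\int v^{2(b-1)}$. In the setting of Corollary 3.1, no profile therefore allows $s>t/\vartheta_0$, and $s=t/\vartheta_0$ is allowed exactly when $\int v^{2(b-1)}<\infty$. For $p\ge2$ this condition is $v\in L^2$. Warping removes the integrability condition on $v$ from estimation, but one reappears for inference.

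**Example 3.1.** Let $v(x)=x\,e^{(1/x-1)/2}$, so that $G(x)=e^{1-1/x}$. Then $\kappa_j\ge w(I_{j,0})=(1+j\log2)^{-1}$. Condition (6) fails for every $s>t$.

## 4 Minimax study under a Muckenhoupt condition

Let $\mathcal V(q,Q)$ be the set of profiles with $[w]_q\le Q$. With $\delta$ defined by (3), put
$$\vartheta=\max\{\vartheta_0,\ 1-2\delta/p\}.$$
Call $Q$ *critical* if the two terms of the maximum are equal, that is, if $\delta=1-1/b$. Let $\ell_n=(\log n)^{2/(bp)}$ in the critical case, and $\ell_n=1$ otherwise.

**Theorem 4.1.** Let $\pi=p\in[1,\infty)$, $q>1$, $Q>1$ and $n\ge2$. Then
$$\sup_{v\in\mathcal V(q,Q)}\mathcal D_n(t;v)\asymp(\ell_n/n)^{t/(2t+\vartheta)}.$$
If $s>s_p$, then
$$\sup_{v\in\mathcal V(q,Q)}\mathcal R_n(t,s;v)\asymp n^{-s/(2s+1)}+(\ell_n/n)^{t/(2t+\vartheta)}.$$
Both orders are attained by the fixed profile $v_\delta(x)=\sqrt\delta\,x^{-(1-\delta)/(2\delta)}$.

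Consequently, for $s>s_p$, all profiles in $\mathcal V(q,Q)$ allow adaptation from $t$ to $s$ if and only if $s\le t/\vartheta$, with strict inequality when $Q$ is critical.

### 4.1 Proof of Theorem 4.1: upper bound and lower bound

Apply Lemma 2.1 to the union of the $k$ heaviest cells of level $j$. The $k$-th largest cell weight is then at most $C2^{-j\delta}k^{\delta-1}$. Hence
$$\kappa_j^b\le C2^{-j\delta b}\sum_{k=1}^{2^j}k^{-b(1-\delta)}.\tag{15}$$
The profile $v_\delta$ has $G(x)=x^{1/\delta}$ and weight $w_\delta$, so it belongs to $\mathcal V(q,Q)$. Since $w_\delta(I_{j,k-1})\ge\delta2^{-j\delta}k^{\delta-1}$, it satisfies the reverse of (15) with another constant.

The sum in (15) is bounded if $\delta<1-1/b$. It has order $1+j$ if $\delta=1-1/b$, and order $2^{j(1-b+b\delta)}$ otherwise. For $v_\delta$ we deduce
$$n\tau_j^2\asymp2^{j\vartheta}\times\begin{cases}(1+j)^{2/(bp)}&\text{if }Q\text{ is critical},\\1&\text{otherwise}.\end{cases}$$
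The same expression bounds $n\tau_j^2$ from above, up to a constant, for all $v\in\mathcal V(q,Q)$.

By (7) and (8), $1+J_n\asymp\log n$. Then (8) yields
$$\sup_{v\in\mathcal V(q,Q)}\rho_n(t;v)\asymp\rho_n(t;v_\delta)\asymp(\ell_n/n)^{t/(2t+\vartheta)}.$$
The constants in Theorem 3.1 do not depend on $v$, so the two rates follow. Finally, $t/(2t+\vartheta)\ge s/(2s+1)$ is equivalent to $s\le t/\vartheta$. ∎

### 4.2 Consequences and examples

**Example 4.1.** For $p=\pi=q=2$ we have $s_p=0$ and $\vartheta=\max\{1/2,\sqrt{1-1/Q}\}$, which gives (2). The profile $v(x)=(1+\sigma)^{-1/2}x^{-\sigma/2}$, $\sigma>0$, is extremal for $Q=(1+\sigma)^2/(1+2\sigma)$. The estimation rate in Chesneau's theorem is the same for all $\sigma$, whereas inference has three regimes.

| $\sigma$ | $A_2$ constant | Detection radius | Range of adaptation |
|---|---|---|---|
| $0<\sigma<1$ | $Q<4/3$ | $n^{-2t/(4t+1)}$ | $s\le2t$ |
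| $\sigma=1$ | $Q=4/3$ | $(\sqrt{\log n}/n)^{2t/(4t+1)}$ | $s<2t$ |
| $\sigma>1$ | $Q>4/3$ | $n^{-t/(2t+\sigma/(1+\sigma))}$ | $s\le(1+1/\sigma)\,t$ |

**Remark 4.1.** Let $\pi=p=q>1$ and $s>s_p$, and let $\tilde f$ be Chesneau's hard thresholding estimator. The ball with centre $\tilde f$ and radius $\hat R+\|\tilde f-\hat f\|_p$ is honest. For $w\in A_p$, his Theorem 5.1 together with (9) and (10) bounds its expected radius on $B_s$ by $O((\log n/n)^{s/(2s+1)}+\rho_n)$. So his rate can be certified from the data inside the range of adaptation.

For $v_\delta$ and $s>t/\vartheta$, (14) shows that the expectation of every honest error bound, around any estimator, exceeds that rate by a power of $n$. This happens already at $f=0$.

## 5 Weighted Besov balls with $\pi>p$

The balls with $\pi=p$ are the largest ones covered by Chesneau's theorems. The range of adaptation also collapses, as $Q\to\infty$, for the smaller ones.

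**Theorem 5.1.** Let $1\le p<\pi\le\infty$, $q>1$ and $Q>1$, and consider the inequality
$$s\Big(1-\frac{2\delta}p\Big)\le t+\delta\Big(\frac1p-\frac1\pi\Big).\tag{16}$$

1. If all profiles in $\mathcal V(q,Q)$ allow adaptation from $t$ to $s$, then $s\le2t$ and (16) holds.
2. If $s_p<s\le t/\vartheta_0$ and (16) is strict, then they all allow it.

For $s>s_p$, this settles the range apart from equality in (16) when $p\le2$, and also when $p>2$ and $Q$ is large enough. For $p>2$ and small $Q$, a gap remains.

*Proof of 1.* We may assume $2\delta<p$, since (16) is otherwise automatic. Take the profile $v_\delta$ and
$$g(u)=\lambda(nh)^{-1/2}\phi(u/h),\qquad h=n^{-1/(2t+1-2\delta/\pi)}.$$
Since $w_\delta(E)\le|E|^\delta$, we have $\omega_\pi(g,y)\le C\lambda h^t\min\{1,(y/h)^N\}$. Moreover $n\int g^2\le2\lambda^2$ and $\|g\|_{p,w}\ge\lambda h^{t+\delta/p-\delta/\pi}$. For small $\lambda$, the argument leading to (14) gives $\mathcal R_n\ge ch^{t+\delta/p-\delta/\pi}$. Comparison with $n^{-s/(2s+1)}$ yields (16).

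Next take $v=1$ and the prior of Proposition 3.2 built for the exponent 1. All its amplitudes $a_k$ equal $\kappa$, so (13) holds in the supremum norm. This prior is thus carried by $B_t$ for every $\pi$, and its elements satisfy $\|f\|_p\ge\|f\|_1\ge cn^{-2t/(4t+1)}$. This forces $s\le2t$.

*Proof of 2.* Choose nested sets $F_l$, $l\ge0$, of measure $2^{-l}$, on which $w$ takes its largest values. Put $E_l=F_l\setminus F_{l+1}$. On $E_l$, the weight is at most its mean over $F_{l+1}$. By Lemma 2.1, $w\le2^lm_l$ there, with $m_l=C2^{-l\delta}$.

The weight $w_l=w\mathbf 1_{E_l}/m_l$ has mass at most 1 and is bounded by $2^l$. Since $s\le t/\vartheta_0$,
$$\kappa_j(w_l)\le\min(1,2^{l-j})^{1-1/b}\le2^{(l-j)p(1-t/s)/2}.$$
Hence $\tau_j(w_l)\le y_l2^{jt/(2s)}$, where $y_l=n^{-1/2}2^{l(s-t)/(2s)}$.

Hölder's inequality and (5) give $\|g-K_jg\|_{p,w_l}\le M_l2^{-jt}$ on $B_t$, with $M_l=C2^{l\delta/\pi}\ge1$. The same bound holds on $B_s$ with $s$ in place of $t$.

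Let $J(l)$ be the least $j\ge0$ with $M_l2^{-jt}\le y_l2^{jt/(2s)}$. Then
$$M_l2^{-J(l)t}+\tau_{J(l)}(w_l)\le Cz_l,\qquad z_l=M_l^{1/(2s+1)}y_l^{2s/(2s+1)}.$$
When $J(l)=0$, this follows from $\tau_0(w_l)\le1\le M_l\le z_l$.

Proposition 3.1, applied to $w_l$ and $J(l)$, provides $\hat g^{(l)}$ and $R^{(l)}$. The right side of (9) is at most $Cz_l$ on $B_t$, and that of (10) is at most $Cz_l$ on $B_s$. Set
$$\hat g=\sum_l\hat g^{(l)}\mathbf 1_{E_l},\qquad R=\sum_lm_l^{1/p}R^{(l)}.$$
By the triangle inequality, both $\mathbb E(\|\hat g-g\|_{p,w}-R)_+$ on $B_t$ and $\mathbb ER$ on $B_s$ are at most
$$C\sum_lm_l^{1/p}z_l\le Cn^{-s/(2s+1)}\sum_{l\ge0}2^{\,l\left(\frac{s-t+\delta/\pi}{2s+1}-\frac\delta p\right)}.$$
The series converges exactly when (16) is strict. Adding $Cn^{-s/(2s+1)}/\alpha$ to $R$ gives the required honest ball. ∎

## 6 Appendix: proofs of technical lemmas

### Proof of Lemma 2.1

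Put $\beta=1/(q-1)$.

*The power weight.* For a random variable $Z$, let
$$\Gamma(Z)=\mathbb Ee^{(1-\delta)Z}\,\big(\mathbb Ee^{-\beta(1-\delta)Z}\big)^{q-1}.$$
This functional is at least 1 by Jensen's inequality, and it is multiplicative over independent sums. Let $Z$ be standard exponential. By (3), the $A_q$ product of $w_\delta$ on $[0,c]$ is $\Gamma(Z)=Q$. On $[ce^{-d},c]$ it is $\Gamma(Z\bmod d)$. The variables $Z\bmod d$ and $d\lfloor Z/d\rfloor$ are independent with sum $Z$, so $\Gamma(Z\bmod d)\le Q$.

*Rearrangement.* Let $w^*$ be the nonincreasing rearrangement of $w$. Let $A(x)$ and $D(x)$ be the means of $w^*$ and $(w^*)^{-\beta}$ over $(0,x)$. Following Korenovskii, we show that
$$1\le A(x)^\beta D(x)\le Q^\beta.\tag{17}$$
The left inequality is Jensen's. For the right one, we may assume that $x<1$ and that $w^*$ is not constant on $(0,x)$. Put $a=A(x)\ge1$, so that $w^*(x)<a$.

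Riesz's rising sun lemma gives disjoint intervals on each of which $w$ has mean $a$, and such that $w\le a$ almost everywhere outside their union $E$. As $A(|E|)\ge a$ and $A<a$ on $(x,1]$, we have $|E|\le x$.

Let $F$ be a set of measure $x$ on which $w$ takes its largest values. Let $\psi(y)$ be $y^{-\beta}$ minus its affine interpolant at $w^*(x)$ and $a$. By convexity, $\psi(w)\le0$ on $F\setminus E$ and $\psi(w)\ge0$ on $E\setminus F$. Since $w$ has mean $a$ on both $E$ and $F$,
$$x\big(D(x)-a^{-\beta}\big)=\int_F\psi(w)\le\int_E\psi(w)\le|E|\,(Q^\beta-1)a^{-\beta}.$$
This proves (17).

*Integration.* Put $x=e^{-\nu}$, $y=A^\beta D$ and $z=w^*/A\in(0,1]$. Differentiating in $\nu$ and using (17), we have almost everywhere
$$y'=(1+\beta(1-z))\,y-z^{-\beta}\le\Psi(z),\qquad\Psi(z)=(1+\beta(1-z))Q^\beta-z^{-\beta}.$$
The function $\Psi$ is concave, $\Psi(\delta)=0$ by (3), and $\Psi(1)>0$. Hence $c_0=\Psi'(\delta)>0$ and $y'\le c_0(z-\delta)$.

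The derivative of $\log\int_0^xw^*$ in $\nu$ is $-z$. Integrating from $\nu=0$ and using (17) again,
$$\log\int_0^xw^*\le-\delta\nu+(Q^\beta-1)/c_0.$$
Thus $\int_0^xw^*\le Cx^\delta$, which proves the lemma. ∎

### Proof of Lemma 3.1

Write $\kappa=\kappa_j\le1$, $I_k=I_{j,k}$ and $w_k=w(I_k)$. Let $\nu$ be a finite measure and $Z(u)$ a square-integrable function of $\xi(u)$. Independence of non-adjacent cells and Minkowski's inequality give
$$\operatorname{Var}\int Z\,d\nu\le3\sum_k\Big(\int_{I_k}\sqrt{\operatorname{Var}Z(u)}\,d\nu(u)\Big)^2.\tag{18}$$
Since $b\le2$, this yields $\operatorname{Var}\|\xi\|^p\le C\kappa^2$. Also $(\|\xi\|-\mu_p)_+^p\le\big|\|\xi\|^p-\mathbb E\|\xi\|^p\big|$. The first assertion follows.

*A corrected power.* Let $Z_0\sim\mathcal N(0,1)$, $F(y)=\mathbb E|y+Z_0|^p$ and $m=\max(1,\lfloor p/2\rfloor)$. Let $\mathrm{He}_l$ be the Hermite polynomials, so that $\mathbb E\,\mathrm{He}_l(y+Z_0)=y^l$. Define
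$$\Phi(x)=C_p\Big(|x|^p-\sum_{l<2m}\frac{F^{(l)}(0)}{l!}\mathrm{He}_l(x)\Big),\qquad P(y)=\mathbb E\,\Phi(y+Z_0).$$
Thus $P/C_p$ is a Taylor remainder of $F$ at 0.

If $p\ge2$, then $F^{(2m)}(y)$ is a positive multiple of $\mathbb E|y+Z_0|^{p-2m}\asymp(1+|y|)^{p-2m}$. Taylor's formula gives $P(y)\asymp y^{2m}+|y|^p$.

If $p<2$, then $F$ is smooth, even and convex, $F''(0)=p\mu_p^p>0$, and $F(y)\sim|y|^p$ at infinity. So $P(y)\asymp\min(y^2,|y|^p)$.

Choose $C_p$ so that $P(y)\ge|y|^p$ in the first case and $P(y)\ge\min(y^2,|y|^p)$ in the second. In both cases $|\Phi'(x)|\le C(1+|x|^{p-1})$. The Gaussian Poincaré inequality then gives
$$\sqrt{\operatorname{Var}\Phi(y+Z_0)}\le C\big(1+P(y)^{1-1/p}\big).$$

Suppose that $\sum_k\nu(I_k)^2\le\kappa^2$. Put $T_\nu=\int\Phi(\theta+\xi)\,d\nu$ and $S_\nu=\mathbb ET_\nu=\int P(\theta)\,d\nu$. Use (18), and apply Hölder's inequality first on each cell and then in $k$. This gives
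$$\sqrt{\operatorname{Var}T_\nu}\le C\big(\kappa+\kappa^{1/p}S_\nu^{1-1/p}\big).$$
Consequently, by Young's and Chebyshev's inequalities,
$$\mathbb E(T_\nu)_+\le C(\kappa+S_\nu),\qquad\mathbb P(T_\nu<S_\nu/2)\le C(\kappa/S_\nu)^{2/p}\quad\text{if }S_\nu\ge\kappa.\tag{19}$$
Put $x=\|\theta\|/\kappa^{1/p}$. The bound on $\mathbb E(\|\theta\|-U)_+$ is trivial if $x\le1$. For $x>1$ it suffices to prove $\mathbb P(U<\|\theta\|)\le C/x$.

*The case $p\ge2$.* Take $d\nu=w\,du$ and $U^p=2(T_\nu)_+$. Then
$$\|\theta\|^p\le S_\nu\le C\big(\|\theta\|^{2m}+\|\theta\|^p\big).$$
Both assertions follow from (19), since $\zeta=2m/p$.

*The case $p<2$.* Put $a_k=(w_k/\kappa)^{1/(4-p)}$, so that $w_k=\kappa a_k^{4-p}$ and $\sum a_k^4=1$. For $\lambda$ in the finite grid $\Lambda=\{\min(1,2^i\kappa^{1/p}):i\ge0\}$, let $\nu_\lambda$ have density $\max(\lambda,a_k)^{p-2}w$ on $I_k$. Then $\nu_\lambda(I_k)\le\kappa a_k^2$, so (19) applies. Write $T_\lambda$ and $S_\lambda$ for the corresponding quantities, and set
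$$U^p=4\min_{\lambda\in\Lambda}\big(\lambda^p+(T_\lambda)_+\big).$$
For $0<a\le1$ we have $|y|^p\le a^p+a^{p-2}\min(y^2,|y|^p)$. Use this on $I_k$ with $a=\max(\lambda,a_k)$, and note that $\sum w_ka_k^p=\kappa\le\lambda^p$. Together with $P(y)\le C|y|^p$, this gives
$$\|\theta\|^p\le2\lambda^p+S_\lambda,\qquad S_\lambda\le C\lambda^{p-2}\|\theta\|^p.\tag{20}$$

If $U<\|\theta\|$, then some $\lambda\in\Lambda$ satisfies $\lambda^p<\|\theta\|^p/4$ and $T_\lambda<\|\theta\|^p/4$. For that $\lambda$, (20) gives $S_\lambda>\|\theta\|^p/2>\kappa$, and so $T_\lambda<S_\lambda/2$. At most $1+\log_2x$ grid points satisfy $\lambda<\|\theta\|$. By (19),
$$\mathbb P(U<\|\theta\|)\le C(1+\log_2x)\,x^{-2}\le C/x.$$

Finally, (19) and (20) give $\mathbb EU^p\le C(\lambda^p+\lambda^{p-2}\|\theta\|^p)$ for every $\lambda\in\Lambda$. Choose $\lambda$ within a factor 2 of $\min\{1,\max(\kappa^{1/p},\|\theta\|^{p/2})\}$. Then
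$$\mathbb EU\le C\big(\kappa^{1/p}+\|\theta\|^{p/2}+\|\theta\|\big),$$
as required. ∎

## References

- Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.
- Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156.
- Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.
- Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Stat.* 7.
- Chesneau, C. (2007). A maxiset approach of a Gaussian noise model. *TEST* 16. Numbering follows the preprint *A maxiset approach of Gaussian white noise models*.
- Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.
- Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.
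- Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. *Math. Methods Statist.* 12.
- Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* 10.
- Korenovskii, A. A. (1992). The exact continuation of a reverse Hölder inequality and Muckenhoupt's conditions. *Math. Notes* 52.
- Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Reznikov, A. (2013). Sharp weak type estimates for weights in the class $A_{p_1,p_2}$. *Rev. Mat. Iberoam.* 29.
- Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
- Vasyunin, V. (2003). The sharp constant in the reverse Hölder inequality for Muckenhoupt weights. *Algebra i Analiz* 15.
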